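# Optimal bidegree in the noncommutative Fejér–Riesz theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathscr W$ be a free semigroup or a free product of copies of $\mathbb Z_2$, and let $\mathfrak Y$ be a finitely generated group. Klep, Levenson and McCullough factored each strictly positive matrix polynomial $A$ on $\mathscr W\times\mathfrak Y$ as $B^*B$ without raising the degree in $\mathscr W$. They left the degree $M'$ of $B$ in $\mathfrak Y$ unestimated.

We weaken strict positivity to $A\succeq\epsilon A_e$, where $A_e$ is the part of $A$ that does not involve $\mathfrak Y$. When $\mathscr W$ generates a nonamenable group, we determine exactly, for every $\mathfrak Y$, which supports in $\mathfrak Y$ suffice to factor all such $A$, operator coefficients included.

For $\mathfrak Y$ of polynomial growth, and $A$ of degree $M$ in $\mathfrak Y$ and condition number $\kappa$, the optimal uniform bound is $M'\asymp M\sqrt\kappa$. For these groups the number of squares can also be bounded independently of $M$ and $\kappa$. For Bell-type polynomials linear in the generators of $\mathbb Z_2^{*h}$, a dimension-free $M'$ exists precisely when $\epsilon>1-2\sqrt{h-1}/h$, and we compute its least value.

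## 1. Introduction

By the theorem of Fejér and Riesz, a nonnegative trigonometric polynomial on the circle is a hermitian square, and the factor needs no more degree than the polynomial has. Operator coefficients do not change this [Ro68]. In several commuting variables strictly positive polynomials still factor [Dr04], but the degree rises. Estimating the rise is the convergence problem for sum-of-squares hierarchies [FF21, BR23].

In free variables the degree is again preserved [Mc01, HMP04]. Klep, Levenson and McCullough [KLM25] combined the two situations. They factored strictly positive matrix polynomials on $\mathscr W\times\mathfrak Y$ while preserving the degree in the free variables. Building on this and on [JKM26], Jindal, Klep, Levenson and McCullough [JKLM26] treated more general free products. They allowed operator coefficients when $\mathfrak Y$ is amenable, and for all $\mathfrak Y$ under strict positivity in a maximal tensor product. For infinite $\mathfrak Y$, each of these statements assumes strict positivity and leaves the degree in $\mathfrak Y$ unspecified. The lack of an estimate is noted in [KLM25, Remark 1.4].

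This paper weakens the positivity hypothesis and finds the optimal degree in $\mathfrak Y$. We first fix terminology.

### 1.1. Notation

Let $\mathscr W$ be the free semigroup, with identity $e$, on $x_1,\dots,x_g$, or the group $\mathbb Z_2^{*g}$ on these generators. Let $\Gamma$ be $\mathbb F_g$ or $\mathbb Z_2^{*g}$, respectively. It is nonamenable exactly when $g\ge2$, respectively $g\ge 3$.

Given $w\in\mathscr W$, let $S=\mathscr W_{\le w}$ be the set of words up to $w$ in the shortlex order. Put $w_0=x_1^2$ in the semigroup case and $w_0=x_g$ in the group case.

As in [KLM25], $\mathfrak Y=\mathcal Y^{-1}\mathcal Y$ is a group, where $\mathcal Y$ is the monoid generated by a finite set, and $\mathcal Y_{\le M}$ consists of the words of length at most $M$. Every finite subset of $\mathfrak Y$ has a left translate in $\mathcal Y$ [KLM25, Lemma 3.6]. The right regular representation of $\mathfrak Y$ is $(\rho(y)\xi)(s)=\xi(sy)$.

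A *polynomial* is a finite sum $A=\sum A_{u,y}\,uy$ over $u\in\Gamma$ and $y\in\mathfrak Y$, with Hilbert space operators as coefficients. It has *bidegree* at most $(w,M)$ if it is supported in $S^{-1}S\times\mathcal Y_{\le M}^{-1}\mathcal Y_{\le M}$. We say that $A$ *factors over* $S\times F$ if $A=B^*B$ with $B$ supported in $S\times F$. When $F=\mathcal Y_{\le M'}$, such a $B$ is *analytic* of bidegree at most $(w,M')$.

For a unitary representation $\pi$ of $\Gamma\times\mathfrak Y$, put $A(\pi)=\sum A_{u,y}\otimes\pi(uy)$. Write $A\succeq0$ if every $A(\pi)$ is positive semidefinite (psd), and let $\|A\|=\sup_\pi\|A(\pi)\|$. Call $A$ *strictly positive* if $A\succeq\delta I$ for some $\delta>0$. For matrix coefficients this is the hypothesis of [KLM25, Theorem 1.1], by Proposition 2.1 there.

Collect terms as $A=\sum_y A_y\,y$, where each $A_y$ is a polynomial on $\Gamma$. For $0<\epsilon<1$, call $A$ **$\epsilon$-positive** if
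$$A\succeq\epsilon A_e .$$
Every strictly positive polynomial is $\epsilon$-positive for some $\epsilon$. However, $A_e$ is a polynomial in $x$, and it need not be invertible.

Finally, let $F\subseteq\mathfrak Y$ be finite and nonempty. A function $\phi:\mathfrak Y\to\mathbb C$ is **$F$-local** if
$$\phi(s^{-1}t)=\sum_{\gamma\in\mathfrak Y}X_\gamma(s,t)\qquad(s,t\in\mathfrak Y),\tag{1.1}$$
where each $X_\gamma$ is a psd matrix vanishing outside $\gamma F\times\gamma F$. The $F$-local functions form a convex cone of psd functions supported in $F^{-1}F$. If $\xi$ is supported in $F$, then
$$\phi_\xi(y)=\langle\rho(y)\xi,\xi\rangle$$
is $F$-local, with $X_\gamma(s,t)=\overline{\xi(\gamma^{-1}s)}\,\xi(\gamma^{-1}t)$.

### 1.2. Main results

**Theorem 1.1.** *For an $M_K(\mathbb C)$-valued polynomial $A$ of bidegree at most $(w,M)$, the following are equivalent.*

1. *$A$ is $\epsilon$-positive for some $\epsilon$.*
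2. *$A=(DC)^*(DC)$, where $C$ is an $n\times K$ matrix polynomial supported in $S$ with $n\le K|S|$, and $D$ is a matrix polynomial supported in $\mathcal Y$ with $D^*D$ strictly positive.*

*In particular, an $\epsilon$-positive $A$ equals $B^*B$ with $B$ analytic of bidegree at most $(w,M')$ for some $M'$.*

**Remark 1.2.** Theorem 1.1 contains [KLM25, Theorem 1.1]. For trivial $\mathfrak Y$ its hypothesis is just $A\succeq0$, so it also contains the matrix case of [KLM25, Theorem 1.6]. The value $\epsilon=0$ cannot be admitted, even when $\Gamma=\mathfrak Y=\mathbb Z$ [DKMV26, Proposition 2.1]. ∎

The principal result identifies the supports that work for all $\epsilon$-positive polynomials at once.

**Theorem 1.3 (Optimal support).** *Let $E,F\subseteq\mathfrak Y$ be finite and nonempty, with $e\in E=E^{-1}$, and let $0<\epsilon<1$. Consider the following statements.*

* *(a) There is an $F$-local function $\phi$ with*
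$$\phi(e)=1,\qquad \phi(y)=1-\epsilon\quad(y\in E\setminus\{e\}).\tag{1.2}$$
* *(b) For every $w$, every $\epsilon$-positive operator-valued polynomial supported in $S^{-1}S\times E$ factors over $S\times F$.*
* *(c) For $w=w_0$, every matrix polynomial supported in $S^{-1}S\times E$ that is both $\epsilon$-positive and strictly positive factors over $S\times F$.*

*Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c). If $\Gamma$ is nonamenable, the three statements are equivalent.*

Condition (a) is scalar, and it involves neither $\mathscr W$ nor the coefficients. Section 7 solves it exactly in the first nontrivial degree for $\mathbb Z$ and for $\mathbb Z_2^{*h}$.

For the next two theorems, let $\mathfrak Y$ be infinite and of polynomial growth, with a symmetric generating set. Then $Y_r:=\mathcal Y_{\le r}$ is the ball of radius $r$ for the word length $|\cdot|$. By [Gr81, Ba72], $\mathfrak Y$ is virtually nilpotent and $|Y_r|\asymp r^d$ for an integer $d\geq1$. Hence $\beta=\sup_{r\ge1}|Y_{2r}|/|Y_r|$ is finite.

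**Theorem 1.4 (Explicit bounds).** *Let $\mathfrak Y$ be as just described. Let $A$ be an operator-valued polynomial of bidegree at most $(w,M)$, with $M\ge1$.*

* *(i) If $I\preceq A\preceq\kappa I$, then $A$ factors over $S\times Y_{M'}$ with $M'\le26\,\beta M\sqrt\kappa$.*
* *(ii) If $A$ is $\epsilon$-positive, then $A$ factors over $S\times Y_{M'}$ with*
$$M'\le6M\sqrt{\beta|Y_{2M}|/\epsilon}=O(M^{1+d/2}\epsilon^{-1/2}).$$
* *(iii) If $A$ is $\epsilon$-positive and $M_K(\mathbb C)$-valued, then $A$ factors over some $S\times Y_{M'}$ with a factor having at most $(\beta^3+1)K|S|$ rows.*

**Theorem 1.5 (Sharpness).** *Suppose in addition that $\Gamma$ is nonamenable. There are $c,M_0>0$, depending only on $\mathfrak Y$ and its generators, such that the following hold.*

* *(i) If $M\ge M_0$ and $\kappa\ge3$, then for some $w$ there is a scalar $A$ as in Theorem 1.4(i) that requires $M'\ge cM\sqrt\kappa$.*
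* *(ii) If $M\ge1$, $\epsilon\le\frac12$ and $w=w_0$, there is a matrix $A$ as in Theorem 1.4(ii) that requires $M'\ge cM^{1+d/2}\epsilon^{-1/2}$.*
* *(iii) If $w\ne e$ is the last word of its length, there is a strictly positive $M_K(\mathbb C)$-valued $A$ that requires at least $K|S|/(2g)$ rows.*

**Remark 1.6.** The normalization in [KLM25, Remark 1.4] is $A_{e,e}=I$ and $A\succeq\epsilon I$. Factoring $A_e$ over $S$ and applying the Cauchy–Schwarz inequality gives $A_e\preceq|S|I$. So $A$ is $(\epsilon/|S|)$-positive, and for polynomial growth Theorem 1.4(ii) supplies the missing estimate, independently of $K$.

Our lower bounds on $M'$ concern estimates that are uniform in $w$ or in $K$. We do not determine the rate when both are fixed. Nor do we claim that one factor attains the degree bound and the row bound together. ∎

**Remark 1.7.** Condition (a) can be met for all $E$ and $\epsilon$ if and only if $\mathfrak Y$ is amenable. Indeed, Følner sets and Lemma 3.1 give (a). Conversely, (a) yields finitely supported psd functions tending pointwise to $1$, which forces amenability [BO08, Theorem 2.6.8].

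We do not claim the qualitative failure for nonamenable groups as new. See [JKLM26, Example 5.2], and the related work on the local lifting property in [Io26, Roy26, VND]. What Theorem 1.3 adds is the exact range of validity, which is nontrivial even for nonamenable $\mathfrak Y$ (Example 7.2). ∎

### 1.3. Further results and guide to the paper

Section 2 produces Gram matrices by known methods. Section 3 gives a finite certificate for the failure of (a). Section 4, the main new step, converts any such certificate into a polynomial that does not factor. Section 5 contains the estimates for polynomial growth, among them a bound on the number of squares in the group algebra itself (Lemma 5.3). The theorems are proved in Section 6, apart from two lower bounds that appear with the examples in Section 7.

The upper bounds on $M'$ divide by a kernel and then multiply by it again. That idea is due to Dritschel [Dr04]. A Følner-set proof of the amenable case appears in [JKLM26, Appendix A], and kernels with quadratic error are used in [FF21, BR23].

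## 2. From positive polynomials to Gram matrices

This section prepares the proof of Theorem 1.1. We use the following form of the Hahn–Banach theorem twice. If a convex cone $\mathcal C$ in a real vector space has an order unit $1$, and $a\notin\mathcal C$, then some linear functional $\ell$ satisfies $\ell(\mathcal C)\ge0$, $\ell(1)=1$ and $\ell(a)\le0$.

**Lemma 2.1.** *Let $A$ have $\mathfrak Y$-support in a finite set $E=E^{-1}\ni e$. If $A\succeq0$, or if $A$ is $\epsilon$-positive, then $A_e\succeq0$ and $0\preceq A\preceq|E|A_e$.*

*Proof.* For a representation $\sigma$ of $\Gamma$, the operator $A(\sigma\otimes\rho)$ has block matrix $(A_{s^{-1}t}(\sigma))_{s,t}$. Hence $A\succeq0$ implies
$$A_e\succeq0,\qquad\begin{pmatrix}A_e&A_y\\A_{y^{-1}}&A_e\end{pmatrix}\succeq0\quad(y\ne e).$$
Compressing by the column $(1,-y)^T$ gives $A_yy+A_{y^{-1}}y^{-1}\preceq2A_e$. Summing over $y\in E\setminus\{e\}$ gives $A\preceq|E|A_e$.

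If $A$ is $\epsilon$-positive, the first observation applied to $A-\epsilon A_e$ gives $A_e\succeq0$. Thus $A\succeq0$. ∎

Let $\mathcal N=C^*(\mathfrak Y)^{**}$. For a matrix $Q=(Q_{u,v})_{u,v\in S}$ over $M_K(\mathcal N)$, put
$$L(Q)=\sum_{u,v\in S}Q_{u,v}\,u^{-1}v .$$
The next proof follows the realization arguments of [HMP04], [KLM25] and [JKLM26, Theorem 3.1].

**Lemma 2.2.** *If $A\succeq0$ is $M_K(\mathbb C)$-valued of bidegree at most $(w,M)$, then $A=L(Q)$ for some psd $Q$ over $M_K(\mathcal N)$.*

*Proof.* Let $\mathcal B=M_K(C^*(\mathfrak Y))$, and let $\mathcal C$ be the image under $L$ of the psd matrices over $\mathcal B$. Every hermitian element of $\mathcal B[S^{-1}S]$ is the image of a hermitian matrix, and $L(I)=|S|1$. So $1$ is an order unit for $\mathcal C$.

Suppose $A+\delta\notin\mathcal C$ for some $\delta>0$. Take a separating $\ell$ and extend it complex linearly. Then $\ell(A)\le-\delta$.

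The psd form $\langle p,q\rangle=\ell(q^*p)$ on $\mathcal B[S]$ yields a Hilbert space $\mathcal H$. Left multiplication represents $\mathcal B$ on $\mathcal H$, because $p^*(\|b\|^2-b^*b)p\in\mathcal C$.

Let $S_i=\{u\in S:x_iu\in S\}$. Left multiplication by $x_i$ maps $\mathcal B[S_i]$ isometrically onto $\mathcal B[x_iS_i]$. It therefore defines a partial isometry $T_i$ on $\mathcal H$ commuting with $\mathcal B$. In the group case $x_iS_i=S_i$ and $T_i=T_i^*$. The operators
$$\sigma(x_i)=\begin{pmatrix}T_i&I-T_iT_i^*\\ I-T_i^*T_i&-T_i^*\end{pmatrix}$$
are unitary, and they are self-adjoint in the group case. So they define a representation $\sigma$ of $\Gamma$ on $\mathcal H\oplus\mathcal H$ commuting with $\mathcal B$.

Let $\xi=[1]\oplus0$. Since $S$ is closed under deleting first letters, $\sigma(u)\xi=[u]\oplus0$ for $u\in S$. Hence $\ell(b\,u^{-1}v)=\langle b\,\sigma(u^{-1}v)\xi,\xi\rangle$. Commuting representations of $\mathcal B$ and $\Gamma$ together have the form $\mathrm{id}_{M_K}\otimes\pi$. Therefore $\ell(A)\ge0$, a contradiction.

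Thus $A+\delta=L(Q_\delta)$ with $Q_\delta\succeq0$. The diagonal entries of $Q_\delta$ sum to the coefficient of $e\in\Gamma$ in $A+\delta$, so $Q_\delta$ stays bounded as $\delta\to0$. Let $Q$ be a weak\* cluster point. ∎

The last lemma is the Positivstellensatz of [HM04] with linear constraints.

**Lemma 2.3.** *Let $J\subseteq M_n(\mathbb C)$ be a self-adjoint subspace and let $R=R^*\in M_n(\mathbb C[\mathfrak Y])$. Suppose $R+Z\succeq2\delta>0$ for some $Z\in J\otimes\mathcal N$. Then $R+Z'=\delta+D_0^*D_0$ for some $Z'\in J\otimes\mathbb C[\mathfrak Y]$ and some rectangular matrix $D_0$ over $\mathbb C[\mathfrak Y]$.*

*Proof.* Let $\mathcal C$ consist of the sums of hermitian squares plus the hermitian elements of $J\otimes\mathbb C[\mathfrak Y]$. The algebra is spanned by unitaries $U$, and $2\pm(U+U^*)$ is a square. So $1$ is an order unit.

If $R-\delta\notin\mathcal C$, there is a state $\ell$ that vanishes on $J\otimes\mathbb C[\mathfrak Y]$ and has $\ell(R)\le\delta$. By the GNS construction it extends to a normal state on $M_n(\mathcal N)$. The extension vanishes on $J\otimes\mathcal N$ by weak\* density. Then $\ell(R)=\ell(R+Z)\ge2\delta$, a contradiction. ∎

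## 3. Local psd functions on a group

Here we give a sufficient condition for (a) and a certificate for its failure. Let $E,F,\epsilon$ be as in Theorem 1.3.

**Lemma 3.1.** *Suppose $E\subseteq F^{-1}F$. If $\phi_1$ is $F$-local, $\phi_1(e)=1$ and $\sum_{y\in E}|1-\phi_1(y)|\le\epsilon$, then (a) holds.*

*Proof.* Put $\chi(e)=\epsilon$, put $\chi=(1-\epsilon)(1-\phi_1)$ on $E\setminus\{e\}$, and put $\chi=0$ elsewhere. The matrix $(\chi(s^{-1}t))$ is hermitian and diagonally dominant. It is therefore a sum of psd matrices supported on singletons and on pairs $\{s,t\}$ with $s^{-1}t\in E$. Each such set lies in a left translate of $F$, so $\chi$ is $F$-local. The function $(1-\epsilon)\phi_1+\chi$ satisfies (1.2). ∎

The certificate comes from a cone duality familiar in matrix completion; compare [AHMR88].

**Lemma 3.2.** *If (a) fails, there are a finite set $\Omega\subseteq\mathfrak Y$ and a hermitian matrix $k$ indexed by $\Omega$ with the following properties, where $\hat k(y)=\sum_{s^{-1}t=y}k(s,t)$.*

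1. *The restriction of $k$ to $\Omega\cap\gamma F$ is psd for every $\gamma$.*
2. *$\hat k(y)=0$ for $y\notin E$.*
3. *$\hat k(e)+(1-\epsilon)\sum_{y\in E\setminus\{e\}}\hat k(y)<0$.*

*Proof.* For finite nonempty $\Omega$, let $\mathcal A_\Omega$ be the real affine space of matrices $(\phi(s^{-1}t))_{s,t\in\Omega}$, where $\phi$ satisfies (1.2) and $\phi(y^{-1})=\overline{\phi(y)}$. Let $\mathcal C_\Omega$ be the compact convex set of sums $\sum_\gamma X_\gamma$ of trace $|\Omega|$, where each $X_\gamma$ is psd and supported on $\Omega\cap\gamma F$.

Suppose these sets meet for every $\Omega$. All entries of the corresponding $X_\gamma$ have modulus at most $1$, and each sum in (1.1) has at most $|F|$ nonzero terms. An entrywise subsequential limit along an exhaustion of $\mathfrak Y$ then gives (a).

So the two sets are disjoint for some $\Omega$, and they can be strictly separated. Both consist of matrices of trace $|\Omega|$. After subtracting a multiple of the trace, we obtain a hermitian $k$ such that $X\mapsto\sum k(s,t)X(s,t)$ is positive on $\mathcal C_\Omega$ and negative on $\mathcal A_\Omega$.

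Positivity on $\mathcal C_\Omega$ gives (1). On $\mathcal A_\Omega$ the functional equals $\sum_y\hat k(y)\phi(y)$. Taking $\phi$ off $E$ to be a large multiple of $\overline{\hat k}$ gives (2), and (3) follows. ∎

## 4. Locally psd matrices obstruct factorization

This section uses the free variables to impose the linear relations of Lemma 3.2(2). A finite quotient of one free factor of $\Gamma$ makes copies of a family of vectors. A generator of the other factor makes two subspaces orthogonal. The degree in $\mathscr W$ stays at $w_0$, however large $\Omega$ is.

**Proposition 4.1.** *Let $\Gamma$ be nonamenable, let $w=w_0$, and let $\Omega,k$ be as in Lemma 3.2. There is a strictly positive, $\epsilon$-positive matrix polynomial supported in $S^{-1}S\times E$ that does not factor over $S\times F$.*

*Proof.* Write $\Gamma=\Gamma_1*\Gamma_2$. Here $\Gamma_1$ is generated by $x_1$ in the semigroup case and by $x_1,x_2$ in the group case. The remaining generators, which include $x_g$, generate $\Gamma_2$. Then $S\subseteq\Gamma_1\cup\Gamma_2$, and $x,x^2\in S$ for each of the listed generators $x$ of $\Gamma_1$.

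*A finite-dimensional model.* Let $\Lambda$ be the cyclic, respectively dihedral, quotient of $\Gamma_1$ of order $2|\Omega|$. Parity of word length is well defined on $\Lambda$. Label the odd elements as $q_s$, $s\in\Omega$.

Let $\mathcal V=\ell^2(\Lambda)\otimes\ell^2(\Omega)$, with standard basis $[q,t]$. Define
$$v_z=\sum_{s,t\in\Omega,\ s^{-1}t=z}[q_s,t]\qquad(z\in\mathfrak Y),$$
$$\mathcal V_-=\operatorname{span}\big(\{[1,t]:t\in\Omega\}\cup\{v_e\}\big),$$
$$\mathcal V_+=\operatorname{span}\big(\{[q,t]:q\ne1\text{ even},\ t\in\Omega\}\cup\{v_z:z\notin E\}\big).$$
These two subspaces are orthogonal. Put $\mathcal K=\mathcal V_+\oplus\mathcal V_-$.

Define a unitary representation $\sigma$ of $\Gamma$ on $\mathcal V$ as follows. The group $\Gamma_1$ acts by left translation on $\Lambda$. Each generator of $\Gamma_2$ acts as $-1$ on $\mathcal V_-$ and as $1$ on $\mathcal V_-^\perp$. Since $\mathcal K$ contains every $[q,t]$ with $q$ even,
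$$\mathcal V=\mathcal K+\sigma(x)\mathcal K\quad\text{for each generator $x$ of }\Gamma_1.\tag{4.1}$$

Let $K=\dim\mathcal K$, and identify $\mathcal K$ linearly with the $1\times K$ matrices. Thus $a^*b\in M_K(\mathbb C)$ for $a,b\in\mathcal K$. For a row polynomial $p=\sum_{u\in S}p_uu$, put
$$\operatorname{ev}p=\sum_{u\in S}\sigma(u)p_u\in\mathcal V.$$
By (4.1), $\operatorname{ev}$ is onto. Choose a basis $(p^{(j)})$ of its kernel, and define the hermitian polynomials
$$P=\sum_j(p^{(j)})^*p^{(j)},\qquad R=\sum_{s,t\in\Omega,\ s^{-1}t\in E}[1,s]^*[1,t]\;s^{-1}t .$$

*Step 1: if $\langle P(\pi)f,f\rangle=0$, then $\langle R(\pi)f,f\rangle\ge0$.*

Let $\pi$ act on $\mathcal H$. The hypothesis says that $p(\pi)f=0$ whenever $\operatorname{ev}p=0$. Hence $\Psi(\operatorname{ev}p)=p(\pi)f$ defines a linear map $\Psi:\mathcal V\to\mathcal H$, and
$$\Psi\sigma(u)a=\pi(u)\Psi a\qquad(u\in S,\ a\in\mathcal K).\tag{4.2}$$
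Use (4.2) with $u=x$ and $u=x^2$, together with (4.1). This shows that $\Psi\sigma(u)=\pi(u)\Psi$ on all of $\mathcal V$ for every $u\in\Gamma_1$.

By (4.2) with $u=x_g$, the space $\Psi\mathcal V_\pm$ lies in the $\pm1$ eigenspace of the unitary $\pi(x_g)$. That unitary commutes with $\pi(y)$, so
$$\pi(y)\Psi\mathcal V_+\perp\Psi\mathcal V_-\qquad(y\in\mathfrak Y).\tag{4.3}$$

Put $h_t=\Psi[1,t]$. For $s,s',t,t'\in\Omega$, the intertwining property gives
$$\langle\pi(y)\Psi[q_s,t],\Psi[q_{s'},t']\rangle=\langle\pi(y)\Psi[q_{s'}^{-1}q_s,t],\Psi[1,t']\rangle .$$
If $s=s'$, this equals $\langle\pi(y)h_t,h_{t'}\rangle$. If $s\ne s'$, it vanishes by (4.3), because $q_{s'}^{-1}q_s$ is even and different from $1$. For $z\notin E$, another use of (4.3) gives
$$0=\langle\pi(z)\Psi v_z,\Psi v_e\rangle=\sum_{s^{-1}t=z}\langle\pi(z)h_t,h_s\rangle .$$
The terms omitted from $R$ therefore contribute nothing, and
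$$\langle R(\pi)f,f\rangle=\sum_{s,t\in\Omega}\langle\pi(s^{-1}t)h_t,h_s\rangle=\Big\|\sum_t\pi(t)h_t\Big\|^2\ge0 .$$

*Step 2: the polynomial.*

For each $\delta>0$ there is an $N$ with $R+\delta+NP\succeq0$. Otherwise there would be states $\omega_N$ on $M_K(C^*(\Gamma\times\mathfrak Y))$ with $\omega_N(R)+N\omega_N(P)<-\delta$. A cluster point $\omega$ would satisfy $\omega(P)=0$ and $\omega(R)\le-\delta$. Its GNS representation would contradict Step 1.

Set
$$A'=R+2\delta+NP,\qquad A=(1-\epsilon)A'+\epsilon A'_e .$$
Then $A_e=A'_e$, so $A$ is $\epsilon$-positive. By Lemma 2.1, $A\succeq\delta$. Its support lies in $S^{-1}S\times E$.

*Step 3: a separating functional.*

For $y\in\mathfrak Y$, let $Z_y$ be the matrix on $\Omega$ whose $(s,t)$ entry is $k(s,t)$ if $s^{-1}t=y$, and $0$ otherwise. Put $\Theta_y=I\otimes Z_y$. Then $\Theta_y^*=\Theta_{y^{-1}}$, and $\Theta_y$ commutes with $\sigma(\Gamma_1)$.

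For $z\notin E$, Lemma 3.2(2) gives
$$\langle\Theta_yv_z,v_e\rangle=\delta_{y,z}\,\hat k(z)=0.$$
Every other pair of spanning vectors of $\mathcal V_+$ and $\mathcal V_-$ has disjoint supports in $\Lambda$. So $\Theta_y\mathcal V_+\perp\mathcal V_-$, and taking adjoints gives $\Theta_y\mathcal V_-\perp\mathcal V_+$. Thus the compression of $\Theta_y$ to $\mathcal K$ commutes with $\sigma(\Gamma_2)|_{\mathcal K}$.

Define a linear functional by
$$\ell(a^*b\;u^{-1}v\,y)=\langle\Theta_y\sigma(v)b,\sigma(u)a\rangle\qquad(a,b\in\mathcal K,\ u,v\in S,\ y\in\mathfrak Y).$$
This is well defined. If $u,v$ lie in the same factor $\Gamma_i$, the right side equals $\langle\Theta_y\sigma(u^{-1}v)b,a\rangle$. Otherwise $u^{-1}v$ lies in neither factor and determines the pair $(u,v)$.

For a row polynomial $p=\sum_{y\in F}p_y\,y$ supported in $S\times F$,
$$\ell(p^*p)=\sum_{y,y'\in F}\langle\Theta_{y^{-1}y'}\operatorname{ev}p_{y'},\operatorname{ev}p_y\rangle .$$
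The $((y,s),(y',t))$ entry of $(Z_{y^{-1}y'})_{y,y'\in F}$ is $k(s,t)$ if $sy^{-1}=ty'^{-1}$, and $0$ otherwise. Group the indices by $\gamma=sy^{-1}$. This exhibits the matrix as the direct sum of the restrictions of $k$ to the sets $\Omega\cap\gamma F$, so it is psd. Hence $\ell\ge0$ on every polynomial that factors over $S\times F$.

On the other hand, $\ell(P)=0$, and $\ell(R_y\,y)=\hat k(y)$ for $y\in E$. Therefore
$$\ell(A)=\hat k(e)+(1-\epsilon)\sum_{y\in E\setminus\{e\}}\hat k(y)+2\delta\,\ell(I).$$
The functional $\ell$ does not depend on $\delta$. By Lemma 3.2(3), $\ell(A)<0$ for small $\delta$. ∎

## 5. Groups of polynomial growth

The three lemmas here control, in turn, the degree from above, the degree from below, and the number of squares. The group $\mathfrak Y$ is as in Theorem 1.4. For a function $\phi$ and a polynomial $H$, write $\phi\cdot H=\sum_y\phi(y)H_y\,y$.

**Lemma 5.1.** *For each integer $r\ge1$ there is a real $Y_{2r}$-local function $\phi$ such that $\psi=1-\phi$ satisfies*
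$$0\le\psi(y)\le\beta|y|^2/r^2\tag{5.1}$$
*and, for every polynomial $H$ with $\mathfrak Y$-support in $Y_{2M}$,*
$$\|\psi\cdot H\|\le64\,\beta^2M^2r^{-2}\,\|H\|.\tag{5.2}$$

*Proof.* Let $\xi_0(s)=\max(2r-|s|,0)$, $\xi=\xi_0/\|\xi_0\|$ and $\phi=\phi_\xi$. Put $b(y)=\rho(y)\xi-\xi$, so that $\psi(y)=\frac12\|b(y)\|^2$. We have $\|\xi_0\|^2\ge r^2|Y_r|$ and $\|\rho(y)\xi_0-\xi_0\|^2\le2|y|^2|Y_{2r}|$. This proves (5.1).

Let $\theta=16\beta M^2/r^2$, so that $\psi\le\theta$ on $Y_{4M}$. Then
$$\psi(s^{-1}t)=\psi(s)+\psi(t)-\langle b(t),b(s)\rangle=\langle\alpha'_t,\alpha_s\rangle,$$
where
$$\alpha_s=\big(\psi(s)/\sqrt\theta,\ \sqrt\theta,\ -b(s)\big),\qquad\alpha'_t=\big(\sqrt\theta,\ \psi(t)/\sqrt\theta,\ b(t)\big).$$
On $Y_{4M}$ these vectors have squared norm at most $4\theta$.

Extend $\alpha=(\alpha_s)_{s\in Y_{2M}}$ and $\alpha'=(\alpha'_t)_{t\in Y_{4M}}$ by zero to vector-valued functions on $\mathfrak Y$. Let $\tilde\rho$ be the right regular representation on such functions, with $\Gamma$ acting trivially. For $y\in Y_{2M}$,
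$$\langle\tilde\rho(y)\alpha',\alpha\rangle=|Y_{2M}|\,\psi(y).$$
Hence, for all $\pi,f,f'$,
$$|Y_{2M}|\,\langle(\psi\cdot H)(\pi)f,f'\rangle=\langle H(\pi\otimes\tilde\rho)(f\otimes\alpha'),f'\otimes\alpha\rangle .$$
Since $\|\alpha\|\,\|\alpha'\|\le4\theta\sqrt\beta\,|Y_{2M}|$ and $\beta\ge1$, (5.2) follows. ∎

**Lemma 5.2.** *Let $M\ge1$, $\epsilon\le\frac12$ and $m=\lfloor M/2\rfloor$. If a psd function $\phi$ supported in $Y_{2M'}$ satisfies (1.2) with $E=Y_{2M}$, then*
$$M'\ge\tfrac19M\sqrt{|Y_m|/(2\epsilon)} .$$

*Proof.* As $\mathfrak Y$ is infinite, $M'\ge M$. Write $\phi(y)=\langle\pi(y)\xi,\xi\rangle$ for a unitary representation $\pi$. For $\eta$ supported in $Y_M$, (1.2) gives
$$\Big\|\sum_s\eta(s)\pi(s)\xi\Big\|^2=\epsilon\|\eta\|_2^2+(1-\epsilon)\Big|\sum_s\eta(s)\Big|^2 .$$
Let $\zeta$ be the average of $\pi(s)\xi$ over $Y_m$. Then $\|\zeta\|^2\ge\frac12$, and $\|\pi(a)\zeta-\zeta\|^2\le2\epsilon/|Y_m|$ whenever $|a|\le M-m$.

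Choose $z$ with $|z|=2M'+2m+1\le4M'$. The support condition gives $\pi(z)\zeta\perp\zeta$. Also, $z$ is a product of at most $9M'/M$ elements of $Y_{M-m}$. By the triangle inequality,
$$1\le\|\pi(z)\zeta-\zeta\|\le(9M'/M)\sqrt{2\epsilon/|Y_m|}.\qquad∎$$

**Lemma 5.3.** *Every strictly positive $X\in M_n(\mathbb C[\mathfrak Y])$ is a sum of at most $\beta^3+1$ hermitian squares in $M_n(\mathbb C[\mathfrak Y])$.*

*Proof.* Let $k=\lfloor\beta^3\rfloor$. After scaling, $1\preceq X-k\preceq\mu$ for some $\mu$. Put $T=1-(X-k)/\mu$, so that $\|T\|<1$. Let $D_0$ be the $N$th partial sum of the binomial series for $\sqrt\mu\,(1-T)^{1/2}$.

The hermitian polynomial $H=X-k-D_0^2$ is supported in a ball of radius $O(N)$, and $\|H\|$ decays exponentially in $N$. Each coefficient of $H$ has norm at most $\|H\|$. By polynomial growth we can fix $N$ so that $\|H\|_1:=\sum_y\|H_y\|\le\frac12$. Choose $r\ge1$ with $H$ supported in $Y_{4r}$.

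Take a maximal set $\{t_j\}\subseteq Y_{4r}$ with $|t_i^{-1}t_j|>2r$ for $i\ne j$. The sets $t_jY_r$ are disjoint and lie in $Y_{8r}$, so there are at most $k$ of them. The sets $t_jY_{2r}$ cover $Y_{4r}$. Thus $Y_{4r}$ has a partition into sets $P_1,\dots,P_k$, some possibly empty, with $P_j^{-1}P_j\subseteq Y_{4r}$.

Consider the compact convex set of hermitian polynomials $U$ supported in $Y_{4r}$ with $\|U\|_1\le1$. Let $U_j$ be the part of $U$ supported in $P_j$. The continuous map
$$U\mapsto H-\tfrac14\sum_jU_j^*U_j$$
sends this set into itself. At a Brouwer fixed point,
$$\sum_{j=1}^k(1+\tfrac12U_j)^*(1+\tfrac12U_j)=k+U+\tfrac14\sum_jU_j^*U_j=k+H=X-D_0^2.\qquad∎$$

## 6. Proofs of the main results

### 6.1. Proof of Theorem 1.1

Assume (2) and put $X=D^*D$. For small $\epsilon$ we have $X\succeq\epsilon X_e$. Since $A=C^*XC$ and $A_e=C^*X_eC$, (1) follows.

Assume (1), and let $E=E^{-1}\ni e$ be a finite set containing the $\mathfrak Y$-support of $A$. If $A_e=0$, then $A=0$ by Lemma 2.1 and we take $C=0$, $D=1$. Otherwise we argue by facial reduction, in the sense of [BW81].

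By Lemmas 2.1 and 2.2, there are psd $Q,Q'\in M_{K|S|}(\mathcal N)$ with
$$L(Q)=A-\epsilon A_e,\qquad L(Q')=|E|A_e-A .$$
For each normal state $\omega$ of $\mathcal N$, the psd scalar matrix $(\mathrm{id}\otimes\omega)(Q+Q')/(|E|-\epsilon)$ is mapped by $L$ to $A_e$.

Among the psd $Q_0\in M_{K|S|}(\mathbb C)$ with $L(Q_0)=A_e$, choose one of maximal rank $n$. Let $\Pi$ be its range projection. Every other such matrix has range inside that of $\Pi$, since otherwise its average with $Q_0$ would have larger rank. So $\mathrm{id}\otimes\omega$ annihilates $(I-\Pi)Q(I-\Pi)$ for every $\omega$. As $Q$ is psd, $Q=\Pi Q\Pi$.

Write $Q_0=V^*V$, where $V=(V_u)_{u\in S}$ has $n$ rows, and put $C=\sum_uV_u\,u$. Then $Q+\epsilon Q_0=V^*XV$ for some $X\in M_n(\mathcal N)$ with $X\succeq\epsilon$. Applying $L$ gives $A=C^*XC$.

Let $J=\{T\in M_n(\mathbb C):C^*TC=0\}$. Decompose $X=R+Z$ with $R=R^*\in J^\perp\otimes\mathcal N$ and $Z\in J\otimes\mathcal N$. The map $T\mapsto C^*TC$ is injective on $J^\perp$, and $C^*RC=A$. Hence the entries of $R$ lie in $\mathbb C[\mathfrak Y]$.

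Lemma 2.3 now gives $A=C^*(\frac\epsilon2+D_0^*D_0)C$. Stack $\sqrt{\epsilon/2}\,I$ and $D_0$, and multiply on the left by a group element that moves the support into $\mathcal Y$. The result is the required $D$. ∎

### 6.2. Proof of Theorem 1.3

**Proposition 6.1.** *Let $H\succeq0$ be an operator-valued polynomial supported in $S^{-1}S\times\mathfrak Y$, and let $\phi$ be $F$-local. Then $\phi\cdot H$ factors over $S\times F$.*

*Proof.* First let $H$ have matrix coefficients, and let $\delta>0$. By Theorem 1.1, $H+\delta=G^*G$ with $G=\sum_sG_s\,s$ and each $G_s$ supported in $S$. Write the matrices in (1.1) as finite sums
$$X_\gamma(s,t)=\sum_j\overline{\xi_{\gamma j}(s)}\,\xi_{\gamma j}(t),$$
with $\xi_{\gamma j}$ supported in $\gamma F$. The polynomials
$$B_{\gamma j}=\sum_s\xi_{\gamma j}(s)\,G_s\;\gamma^{-1}s$$
are supported in $S\times F$, and only finitely many are nonzero. Moreover,
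$$\sum_{\gamma,j}B_{\gamma j}^*B_{\gamma j}=\sum_{s,t}\phi(s^{-1}t)\,G_s^*G_t\;s^{-1}t=\phi\cdot(H+\delta).$$

In general, apply this to the compression of $H$ to each finite-dimensional subspace of the coefficient space. We obtain psd Gram matrices indexed by $S\times F$, whose entries we extend by zero to the whole space. The diagonal entries have norm at most $\phi(e)(\|H_{e,e}\|+\delta)$.

Let the subspace increase and let $\delta\to0$. A weak operator cluster point is a psd matrix $(Q_{a,b})_{a,b\in S\times F}$ with $\sum Q_{a,b}\,a^{-1}b=\phi\cdot H$. The block columns of $Q^{1/2}$ are the coefficients of a factor. ∎

Assume (a), and let $A$ be as in (b). Then $H=(A-\epsilon A_e)/(1-\epsilon)\succeq0$, and (1.2) gives $\phi\cdot H=A$. Proposition 6.1 yields (b). Clearly (b) implies (c).

If $\Gamma$ is nonamenable and (a) fails, then (c) fails by Lemma 3.2 and Proposition 4.1. ∎

### 6.3. Proof of Theorem 1.4

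(i) Take $\phi,\psi$ from Lemma 5.1 with $r=\lceil12\beta M\sqrt\kappa\rceil$. The constant in (5.2) is then at most $1/(2\kappa)$, and $0\le\psi<1$ on $Y_{2M}$. The hermitian polynomial $H=\sum_{j\ge0}\psi^j\cdot A$ satisfies $\phi\cdot H=A$ and
$$\|H-A\|\le\kappa\sum_{j\ge1}(2\kappa)^{-j}\le1.$$
Thus $H\succeq0$. Proposition 6.1 applies with $M'=2r\le26\beta M\sqrt\kappa$.

(ii) Take $r=\lceil2M\sqrt{\beta|Y_{2M}|/\epsilon}\,\rceil$. By (5.1), $\sum_{y\in Y_{2M}}\psi(y)\le\epsilon$. Lemma 3.1 and Theorem 1.3 give the claim with $M'=2r$.

(iii) Apply Lemma 5.3 to the matrix $D^*D$ of Theorem 1.1, which has size $n\le K|S|$. Stack the resulting factors and multiply on the right by $C$. ∎

### 6.4. Proof of Theorem 1.5

If $M'$ violates the inequality of Lemma 5.2, then (a) fails for $E=Y_{2M}$ and $F=Y_{M'}$. By Theorem 1.3, so does (c). Taking the largest such $M'$, and using $|Y_{\lfloor M/2\rfloor}|\asymp M^d$, proves (ii). Parts (i) and (iii) are Examples 7.3 and 7.4. ∎

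## 7. Examples

The first two examples compute the optimal degree exactly. The last two supply the remaining lower bounds. Throughout, $\Gamma$ is nonamenable.

**Example 7.1 (One commuting variable).** Let $\mathfrak Y=\mathbb Z$, $\mathcal Y=\mathbb N$ and $M=1$. Thus $E=\{-1,0,1\}$ and $F=\{0,\dots,M'\}$.

By the classical Fejér–Riesz theorem, every $F$-local function is some $\phi_\xi$. Over unit vectors $\xi$, the maximum of $\operatorname{Re}\phi_\xi(1)$ is $\cos\frac{\pi}{M'+2}$, half the top eigenvalue of a path with $M'+1$ vertices. A real $\xi$ attains it, and convex combinations with $\delta_0$ give all smaller positive values. So the least $M'$ that works for every $\epsilon$-positive $A$ is
$$M'=\left\lceil\frac{\pi}{\arccos(1-\epsilon)}\right\rceil-2.\qquad∎$$

**Example 7.2 (Bell-type polynomials).** Let $\mathfrak Y=\mathbb Z_2^{*h}$ with $h\ge2$, and let $E=\{e,y_1,\dots,y_h\}$. Let $J_m$ be the symmetric tridiagonal matrix of size $m+1$ with zero diagonal and off-diagonal entries $\sqrt h,\sqrt{h-1},\dots,\sqrt{h-1}$. Let $\lambda_m$ be its largest eigenvalue.

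*Statements (a), (b), (c) hold for $F=\mathcal Y_{\le m}$ if and only if $1-\epsilon\le\lambda_m/h$.*

To prove this, put $\Delta=\sum_i\rho(y_i)$. Its spectrum is $[-2\sqrt{h-1},2\sqrt{h-1}]$ [Ke59]. The matrix $J_m$ is the compression of $\Delta$ to the radial functions on $F$. A real radial unit eigenvector $\xi$ for $\lambda_m$ has $\phi_\xi(y_i)=\lambda_m/h$ for each $i$. Convex combinations with $\delta_e$ prove sufficiency.

Conversely, let $\phi$ be as in (a). Then $T=\sum_y\phi(y)\rho(y)\succeq0$, and $\phi$ is supported in the ball of radius $2m$. Let $\tau$ be the canonical trace. The sums $\sum_{|y|=j}\rho(y)$ are $\tau$-orthogonal polynomials of degree $j$ in $\Delta$. So the $\tau$-preserving conditional expectation of $T$ onto $W^*(\Delta)$ is $p(\Delta)$, where $\deg p\le2m$ and $p\ge0$ on the spectrum.

Gauss quadrature for the spectral measure of $\Delta$ has positive weights and is exact in degree $2m+1$. Its nodes are the eigenvalues of $J_m$, which lie in the spectrum of $\Delta$. Hence
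$$h(1-\epsilon)=\tau(\Delta T)=\tau(\Delta\,p(\Delta))\le\lambda_m\,\tau(p(\Delta))=\lambda_m .$$

We have $\lambda_1=\sqrt h$ and $\lambda_2=\sqrt{2h-1}$, and $\lambda_m$ increases strictly to $2\sqrt{h-1}$. Thus a degree bound independent of the coefficient dimension exists exactly when
$$\epsilon>1-\frac{2\sqrt{h-1}}h .$$
For $h=3$ the threshold is less than $1/17$. So every operator-valued $A$ supported in $S^{-1}S\times E$ with $I\preceq A\preceq17I$ factors, although $\mathfrak Y$ is nonamenable. ∎

For the last two examples, let $w$ be the last word of length $l\ge1$. Let $u_1,\dots,u_n$ be the words of length $l$ that begin with $x_1$, and $v_1,\dots,v_n$ those that begin with $x_2$. A count gives $n\ge|S|/(2g)$.

Each $u_i^{-1}v_j$ has reduced length $2l$, so it has only one expression in $S^{-1}S$. Consequently, if $A=B^*B$ with $B=\sum_{u\in S}B_u\,u$ and each $B_u$ a polynomial on $\mathfrak Y$, then
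$$B_{u_i}^*B_{v_j}\ \text{ is the coefficient of }u_i^{-1}v_j\text{ in }A.\tag{7.1}$$

**Example 7.3 (The condition number).** Let $\mathfrak Y$ be as in Theorem 1.4. Some subgroup of finite index maps onto $\mathbb Z$. Hence there are $a\in\mathfrak Y$ and $c_0>0$ with $|a^j|\ge c_0|j|$ for all $j$. For $M\ge M_0:=|a|$, put $b=a^{\lfloor M/|a|\rfloor}$. Then $|b|\le M$ and $|b^j|\ge c_1M|j|$, where $c_1=c_0/(2|a|)$.

Summing the sines for $0\le t\le\pi/n$ gives
$$\mu_n:=\max_t\frac1n\sum_{j=1}^n\Big|\sin\Big(t+\frac{j\pi}n\Big)\Big|=\frac1{n\sin\frac\pi{2n}}\ge\frac2\pi\Big(1+\frac{\pi^2}{24n^2}\Big),$$
and $\mu_n\to2/\pi$.

Let $f_j$ be the polynomial in $b^{\pm1}$ that equals $\sin(t+j\pi/n)$ at $b=e^{it}$. With $\mu=\frac2\pi(1+\frac4\kappa)$, set
$$A=\mu-\frac1{2n}\sum_{j=1}^nf_j\,(u_j^{-1}v_j+v_j^{-1}u_j).$$
In any representation, $f_j$ commutes with the hermitian contraction $\frac12(u_j^{-1}v_j+v_j^{-1}u_j)$. So $\mu-\mu_n\preceq A\preceq\mu+\mu_n$. As $l\to\infty$, the ratio of these bounds tends to $\kappa/2+1<\kappa$. Fix $l$ so that a positive multiple of $A$ lies between $1$ and $\kappa$.

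Suppose $A$ factors over $S\times Y_{M'}$, and put $p_j=n(B_{u_j}^*B_{u_j}+B_{v_j}^*B_{v_j})$. By (7.1),
$$p_j\mp f_j=n(B_{u_j}\pm B_{v_j})^*(B_{u_j}\pm B_{v_j})\succeq0 .$$
Since $\sum_uB_u^*B_u=\mu$, some $p_j$ has constant term at most $\mu$.

Compress $\rho(p_j)$ to $\ell^2(\langle b\rangle)$. Its symbol is a trigonometric polynomial $\tilde p\ge|f_j|$ with the same constant term. The degree of $\tilde p$ is less than $2m$, where $m=\lfloor M'/(c_1M)\rfloor+1$. Its constant term therefore equals its mean over any $2m$ equally spaced points. Hence $\mu\ge\mu_m$, which forces $m\ge\sqrt\kappa/4$.

Finally, $b\in Y_{2M'}$ gives $c_1M\le2M'$, so $m\le3M'/(c_1M)$. Therefore $M'\ge c_1M\sqrt\kappa/12$. ∎

**Example 7.4 (The number of rows).** The polynomial
$$A=\Big(2n+1+\sum_{j=1}^n(u_j^{-1}v_j+v_j^{-1}u_j)\Big)I_K$$
is strictly positive. Evaluate any factor $B$ supported in $S\times\mathfrak Y$ at the trivial representation of $\mathfrak Y$. By (7.1), $(B_{u_i}^*B_{v_j})_{i,j}=I_{nK}$. So $B$ has at least $nK\ge K|S|/(2g)$ rows. ∎
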